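# The Oversight Complexity of the Multi-Agent Off-Switch Game

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

AI agents that each defer to a human in isolation can stop deferring when they interact. Can a better oversight procedure repair this, and at what cost? We study the $n$-agent off-switch game with arbitrary joint utilities and no communication. An oversight protocol, ignorant of the agents' beliefs, puts menus of outcomes to a human who answers each independently by softmax at temperature $\beta$. Each agent receives a bonus $\gamma\beta\ln 2$ for deferring. For every fixed $\gamma>0$, we prove that $2^{n/(1+\gamma)+o(n)}$ questions are necessary and sufficient to guarantee group corrigibility in the worst case. The lower bound holds even for Gaussian beliefs under which every group of up to $k=o(n)$ agents is corrigible without a bonus, whatever the others commit to. If the human can also be asked about lotteries, and applies softmax to their expected utilities, the rate $1/(1+\gamma)$ falls to $\max\{1-\gamma,0\}$. For $\gamma\ge1$, one such question makes deferring strictly dominant for any number of agents and any beliefs. With lotteries, a bonus of $\beta\ln2$ per agent is thus the sharp threshold between one question and exponentially many.

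## KEYWORDS

Corrigibility, Off-switch game, Scalable oversight, Mechanism design, Query complexity

## 1 INTRODUCTION

A corrigible agent leaves its human overseer able to stop it [16]. In the off-switch game of Hadfield-Menell et al. [10], an agent does so when the information in the human's decision outweighs the cost of her mistakes. Agrawal, Ebadian and Hammond [2] extended the game to several agents. They showed that corrigibility passes from individuals to the group when utilities are additive, and that it can fail otherwise. They singled out the design of mechanisms for non-additive utilities as perhaps the most promising next step.

A designer has two natural tools. One is to consult the human more carefully, by repeating questions, splitting decisions and comparing the answers. The other is to make agents value deference for its own sake. A bonus larger than everything at stake would work trivially, but it would swamp the agents' concern for outcomes. For one agent, a bonus on the scale of the human's noise is enough. Can a bonus of that size, together with a manageable amount of oversight, keep an arbitrarily large group corrigible?

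We determine the worst-case trade-off between these two tools. If the human is asked only to choose among outcomes, the number of questions must grow exponentially with the group, and we find the exact rate. If she can be asked about lotteries, one question and a fixed bonus suffice, and we find the smallest such bonus that works for all group sizes.

### 1.1 Related Work

Hadfield-Menell et al. [10] and Milli et al. [12] study how human error limits a single agent's deference. Dable-Heath et al. [6] analyze corrigibility in two-agent games. The closest work is that of Agrawal et al. [2], whose game and definition of group corrigibility we use. They fix the oversight procedure, whereas we optimize over procedures. Recent work designs penalties and rewards for oversight in other models [1, 13].

Finding a nearly best item from softmax choices takes a number of questions at least linear in the number of items [14]. This does not settle our problem, because corrigibility does not require a nearly best outcome. Our lower bounds are closer in spirit to those for black-box mechanism design [5, 9], which also combine hidden structure with incentive constraints. Those results concern truthfulness and welfare approximation under a different oracle.

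Our protocols borrow several ideas. Removing unwanted equilibria one agent at a time is the divide-and-conquer method of Segal [15] and Winter [17]. Averaging over a random depth resembles the shifting technique [11], and noisy knockout tournaments are classical [7]. The identity behind our lottery question is thermodynamic integration [8]. The resulting value is the mellowmax operator of Asadi and Littman [3], who realize it with a temperature computed from known utilities. Babaioff et al. [4] use random rescaling to evaluate an integral with one call to an allocation rule.

### 1.2 Our Contributions

Let each agent's bonus be $\gamma\beta\ln2$, with $\gamma$ fixed. For a softmax human and a protocol that does not know the agents' beliefs, the worst-case number of questions needed for group corrigibility is as follows (Corollary 1 and Theorem 4).

| | $\gamma=0$ | $0<\gamma<1$ | $\gamma\ge1$ |
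|---|---|---|---|
| Menus of outcomes | impossible | $2^{n/(1+\gamma)+o(n)}$ | $2^{n/(1+\gamma)+o(n)}$ |
| Menus of lotteries | impossible | $2^{(1-\gamma)n+o(n)}$ | $1$ |

The upper bounds hold for all beliefs with finite means. The lower bounds hold for Gaussian beliefs that pass every corrigibility test on groups of up to $k$ agents, for any $1\le k=o(n)$. Testing small groups therefore does not reduce the exponent.

Theorem 3 extends the lower bound for menus of outcomes in two directions. It covers agents with identical beliefs, if questions concern only feasible outcomes. It also covers agents who send messages, if oversight must have bounded regret and waiting must dominate acting regardless of beliefs.

## 2 THE MULTI-AGENT OFF-SWITCH GAME

We first recall the general model of [2, Section 3].

**Game Structure.** Each of $n$ agents simultaneously chooses `act`, `wait` or `off`. An *outcome* $x\in X=\{0,1\}^n$ records whose actions are executed. Its utility $U(x)\in\mathbb R$ is common to everyone, and $U$ is unrestricted.

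A profile $s$ leaves a subcube $C(s)\subseteq X$ of *feasible* outcomes: `act` fixes a coordinate to $1$, `off` fixes it to $0$, and `wait` leaves it free. We write $|s|$ for the number of waiting agents and $\mathbf w$ for the all-wait profile. We identify each outcome with the corresponding profile in which nobody waits.

**Beliefs.** Agent $i$ has a belief $B_i$, a distribution over $U$ with finite means. Gaussian beliefs may be degenerate. Subtracting $U(0,\dots,0)$ from all utilities changes no choice and no incentive, so we do not impose the usual normalization $U(0,\dots,0)=0$.

**The Human's Policy.** We measure utility in units of $\beta\ln2$, and $\log$ denotes the base-2 logarithm. Given a nonempty menu $D\subseteq X$, the human then chooses $y\in D$ with probability $2^{U(y)}/Z(D)$, where $Z(D)=\sum_{y\in D}2^{U(y)}$. Let $S(D)$ be the expected utility of her choice. Since $\log Z(D)-S(D)$ is the entropy of that choice,

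$$\max_D U-\log|D|\le S(D)\le\max_D U\le\log Z(D).\tag{1}$$

In the original game she chooses once from $C(s)$, so agent $i$'s payoff is $\mathbb E_{B_i}S(C(s))$.

**Definition 1 (Group corrigibility [2]).** *The group is **corrigible** if $\mathbf w$ is a Nash equilibrium and, at every pure Nash equilibrium, waiting is a best response for every agent.*

Our lower bounds use beliefs that satisfy much more than individual corrigibility.

**Definition 2 ($k$-corrigible belief).** *A belief $B$ is **$k$-corrigible** if $\mathbb E_BS(C)>\mathbb E_BS(C')$ whenever $C$ is a subcube of dimension at most $k$ and $C'$ is obtained by fixing one of its free coordinates.*

Suppose all agents hold such beliefs in the original game. Then waiting is strictly dominant within every group of at most $k$ agents, however the others commit to `act` or `off`. The case $k=1$ already implies individual corrigibility, and the marginal contribution condition of [2] in every context.

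Throughout, $1\le k<n$ and $\Lambda=\sum_{j=0}^k\binom nj$. Note that $\Lambda=2^{o(n)}$ when $k=o(n)$.

## 3 THE OVERSIGHT FRAMEWORK

We now let the designer decide how the human is consulted.

**Definition 3 (Protocol).** *A **$Q$-question menu protocol** assigns a randomized procedure to each profile $s$. The procedure adaptively presents at most $Q$ menus $D\subseteq X$, receives a fresh softmax answer to each, and implements an outcome in $C(s)$. A **lottery protocol** may also present finite menus of distributions over $X$. The human chooses lottery $L$ with probability proportional to $2^{\mathbb E_{y\sim L}U(y)}$.*

Menus may have any size and may contain infeasible outcomes. The protocol is announced in advance and depends on neither $U$ nor the beliefs. We take $Q\ge1$.

**Payoffs.** Let $V_s(U)$ be the expected utility of the implemented outcome, and let $V_s(B)=\mathbb E_{U\sim B}V_s(U)$. With deference bonus $\gamma\ge0$, agent $i$ receives

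$$V_s(B_i)+\gamma\cdot\mathbf 1[s_i=\texttt{wait}].$$

The original game is one particular one-question protocol with $\gamma=0$.

**Oversight Complexity.** Let $Q_k(n,\gamma)$ be the least $Q$ for which some menu protocol makes the group corrigible for every profile of $k$-corrigible Gaussian beliefs. Define $Q^{\rm lot}_k(n,\gamma)$ in the same way for lottery protocols. We write

$$\nu=\frac n{1+\gamma}.$$

## 4 EXAMPLE: A DATABASE MIGRATION

Forty-one agents prepare a software release. Agent 1 controls a database migration, and each other agent controls a setting. Without the migration, all $2^{40}$ configurations have utility $0$. With it, one configuration has utility $20$ and the rest have utility $-100$. When the others wait, agent 1 faces these values, rounded and excluding the bonus.

| | `act` | `wait` | `off` |
|---|---|---|---|
| Original question | $20.00$ | $0.00$ | $0$ |
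| Random-stakes question (Section 5.4) | $-20.00$ | $-1.00$ | $0$ |

**Why the Agent Acts.** If agent 1 waits, the good configuration is lost among the acceptable ones. By acting, it removes the acceptable ones and makes the good one obvious. It gains about $20$, although a lone agent can never gain more than $\max_{z\ge0}z/(1+2^z)<0.41$.

**Two Repairs.** The overseer could also ask what the human would choose had agent 1 acted. But the good outcome might become obvious only after two agents act, or ten, so such questions multiply. Alternatively, the overseer could change the form of the question, as in the second row. The gain from not waiting is then less than $1$.

## 5 MAIN RESULTS: HOW MUCH OVERSIGHT DOES CORRIGIBILITY NEED?

### 5.1 Menus of Outcomes: What Suffices

We use a standard way of selecting among candidates. Proofs omitted from this section are in Appendix A.

**Lemma 1 (Tournament).** *Suppose $N$ items have scores $v_1,\dots,v_N$, and a comparison of $i$ with $j$ selects $i$ with probability $2^{v_i}/(2^{v_i}+2^{v_j})$. For $0<\varepsilon\le1$, $O(N\log^2(2N)/\varepsilon^2)$ independent comparisons suffice to select an item with expected score at least $\max_iv_i-\varepsilon$.*

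When an agent switches to waiting, the protocol should reproduce whatever it would have found had that agent committed. Doing so doubles the search, and we cannot afford $n$ doublings. We therefore make the depth of the search random, so that it fails to keep up only at the largest depth.

**The Protocol.** Set

$$q=\lceil\nu\rceil,\qquad m=n-q,\qquad\varepsilon=\frac{\min\{\gamma,1\}}{4(n+1)},\qquad\lambda=\left\lceil\frac{(n+1)(n+3)^2}{\varepsilon^2}\right\rceil.$$

A *$j$-block* is a subcube whose free coordinates are exactly $1,\dots,j$. At profile $s$, let $p\ge0$ be the largest integer such that agents $1,\dots,p$ all wait.

1. Fix the coordinates of all later waiting agents by fair coins. This leaves a $p$-block $P\subseteq C(s)$.
2. Present each $\min\{p,m\}$-block of $P$ once. There are at most $2^q$ of them.
3. Draw $T$ uniformly from $\{0,\dots,q\}$. For each $j=0,\dots,p$, present $\lambda2^T$ independent, uniformly random $j$-blocks of $P$.
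4. Apply Lemma 1 to the answers with accuracy $\varepsilon$, and implement the winner.

**Theorem 1 (Upper bound).** *Let $\gamma>0$. This protocol asks $2^\nu\operatorname{poly}(n,1/\gamma)$ questions, all about feasible outcomes. For all beliefs, $\mathbf w$ is the only profile that survives iterated elimination of strictly dominated strategies. In particular, the group is corrigible.*

**Proof.** The number of questions is immediate. Fix $U$ and $s\ne\mathbf w$. Let $s'$ be the profile in which the first non-waiting agent, $p+1$, switches to waiting. We prove that

$$V_s(U)-V_{s'}(U)<\gamma.\tag{2}$$

This makes waiting strictly dominant for agent 1, then for agent 2 given that agent 1 waits, and so on.

Let $p'\ge p+1$ be the corresponding index for $s'$. Use the same coins beyond coordinate $p'$ at both profiles, and condition on them. The block $P'$ used at $s'$ is now fixed. The block $P\subset P'$ has coordinate $p+1$ prescribed and coordinates $p+2,\dots,p'$ uniformly random.

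Let $u^*=\max_{P'}U$. Let $Y_T$ and $Y'_T$ be the largest utilities among the answers in Steps 2 and 3, at depth $T$, for $s$ and $s'$ respectively.

*One extra level compensates for one extra waiting agent.* Fix $T<q$ and $\theta\in\mathbb R$, and put $N=\lambda2^T$. Let $a_j(P)$ be the probability that a random $j$-block of $P$ yields an answer of utility above $\theta$. Let $c(P)$ be the probability that Step 2 yields no such answer. Then

$$\Pr[Y_T\le\theta]=\mathbb E_P\Big[c(P)\prod_{j\le p}(1-a_j(P))^N\Big].$$

For $j\le p$, a random $j$-block of $P'$ has the prescribed value in coordinate $p+1$ with probability $1/2$. Hence $a_j(P')\ge\frac12\mathbb E_Pa_j(P)$. By Jensen's inequality,

$$\Pr[Y'_{T+1}\le\theta]\le c(P')\prod_{j\le p}e^{-2Na_j(P')}\le c(P')\,\mathbb E_P\prod_{j\le p}e^{-Na_j(P)}.$$

For $a\in[0,1]$ we have $(1-a)e^a\ge1-a^2$, so $(1-a)^{N+1}\ge e^{-Na}(1-a-Na^2)$. It follows that

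$$0\le e^{-Na}-(1-a)^{N+1}\le(a+Na^2)e^{-Na}\le1/N.$$

Moreover, $c(P)\ge c(P')(1-a_p(P))$. Indeed, if $p\ge m$, the menus of Step 2 for $P$ are among those for $P'$. If $p<m$, then $c(P)=1-a_p(P)$. Replacing the factors $e^{-Na_j(P)}$ one at a time now gives

$$\Pr[Y'_{T+1}\le\theta]\le\Pr[Y_T\le\theta]+\eta,\qquad\eta=(n+1)/\lambda.$$

Step 2 at $s'$ presents a menu of size at most $2^m$ containing a maximizer of $U$ on $P'$. Thus $\Pr[Y'_{T+1}\le u^*-t]\le2^{m-t}$. Both $Y_T$ and $Y'_{T+1}$ are at most $u^*$, so

$$\mathbb EY_T-\mathbb EY'_{T+1}\le\int_0^\infty\min\{\eta,2^{m-t}\}\,dt\le m\eta+3\sqrt\eta\le\varepsilon.$$

*Averaging over the depth.* By (1), $\mathbb EY'_0\ge u^*-m\ge\mathbb EY_q-m$. Pair depth $T<q$ at $s$ with depth $T+1$ at $s'$, and pair depth $q$ with depth $0$. Including the tournament's error, we obtain

$$V_s(U)-V_{s'}(U)\le2\varepsilon+\frac m{q+1}.$$

Since $m\le\gamma q$ and $q\le n$, the last term is at most $\gamma-\gamma/(n+1)$. This proves (2). □

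At $\mathbf w$ the protocol presents the whole of $X$ among its menus. Its equilibrium value is therefore at least $S(X)-\varepsilon$.

### 5.2 Menus of Outcomes: What Is Necessary

The lower bound generalizes the migration example. We hide one excellent outcome among many acceptable ones, inside a subcube whose other outcomes are almost certainly very bad. When only that subcube is feasible, the protocol cannot tell how bad they are, and we show that it must return the excellent outcome. To keep the agents waiting, it must then sometimes find that outcome in the whole cube.

**The Hard Beliefs.** Let $\xi_y$, for $y\in X$, be independent $\mathcal N(0,\sigma^2)$ variables. Put $M=\sigma^{5/4}$ and $M^+=\sigma^{3/2}$. Fix $h>0$. For $x\in H\subseteq X$, let $B(H,x)$ be the Gaussian belief

$$U(y)=\begin{cases}M+h&y=x,\\ M&y\in H\setminus\{x\},\\ \xi_y&y\notin H.\end{cases}$$

Define $B^+(H,x)$ in the same way with $M^+$ in place of $M$. In the lower-bound proofs, $\sigma\to\infty$ while $n,k,\gamma,h$ and the protocol stay fixed.

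Let $G$ be the event $\max_y|\xi_y|\le M/2$. Both $\Pr[G^c]$ and $\mathbb E[\max_y|\xi_y|\mathbf 1_{G^c}]$ vanish faster than every power of $\sigma$. Consequently, under $B(H,x)$, every procedure satisfies

$$\text{value}\le M+h\Pr[\text{output}=x]+o(1).\tag{3}$$

Call a subset of $X$ *separated* if its pairwise Hamming distances exceed $k$. Greedy selection gives a separated set of size at least $2^n/\Lambda$.

**Lemma 2 (Small groups are corrigible).** *If $H$ is separated, then $B(H,x)$ and $B^+(H,x)$ are $k$-corrigible for all large $\sigma$. The belief with independent $\mathcal N(0,\delta^2)$ utilities is $k$-corrigible for all small $\delta>0$.*

The next lemma says that choices among outcomes do not reveal the size of a large utility gap. It is the step that fails for lotteries.

**Lemma 3 (Large gaps look alike).** *Suppose $C(s)\cap H=\{x\}$. If a menu protocol has $V_s(B^+(H,x))\ge M^+-O(1)$, then $V_s(B(H,x))\ge M+h-o(1)$.*

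**Proof.** Let $f^+$ and $f$ be the probabilities of not returning $x$ under the two beliefs. On $G$, every other feasible outcome has utility in $[-M/2,M/2]$. Thus

$$M^+-O(1)\le(1-f^+)(M^++h)+f^+M/2+o(1),$$

which gives $f^+=O(1/M^+)$.

Fix $\xi$ in $G$. A menu disjoint from $H$ has the same answer distribution under both utility functions. For any other menu, the answer lies in $H$ except with probability at most $2^{n-M/2}$, and its distribution conditional on lying in $H$ is the same under both. Therefore

$$f\le f^++Q2^{n+1-M/2}+\Pr[G^c]=O(1/M^+).$$

The value under $B(H,x)$ is then at least $M+h-O(M/M^+)-o(1)$. □

**Lemma 4 (Coupling).** *Let $x$ be uniform on a set $A$. Let $W_0(o)$ and $W_x(o)$ be the softmax weights of an option $o$ under utility functions $U_0$ and $U_x$. Suppose $\mathbb E_x|W_x(o)-W_0(o)|\le\kappa W_0(o)$ for every permitted option. Then a $Q$-question procedure run on $U_x$ outputs $x$ with probability at most $1/|A|+Q\kappa$.*

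Until Section 5.4, set

$$r=\lfloor\nu\rfloor,\qquad h=\gamma r+1.$$

**Lemma 5 (Hiding).** *Let $A\subseteq X$ be nonempty. For each $x\in A$, let $C_x\ni x$ satisfy $|C_x\cap A|\le2^{n-r}$. For $x\in A'\subseteq A$, put $H_{A',x}=(A'\setminus C_x)\cup\{x\}$. Suppose one $Q$-question menu procedure has value at least $M+1-o(1)$ under every belief $B(H_{A',x},x)$. Then*

$$Q\ge\frac{|A|\,2^{\nu-n}}{14(n+1)}.$$

**Proof.** Let $A'$ consist of the points of $A$ that lie in at most $2^{n-r+1}$ of the sets $C_x$. Counting incidences gives $|A'|\ge|A|/2$.

Fix $\xi$ in $G$. Let $U_0$ equal $M$ on $A'$ and $\xi$ elsewhere. For $x\in A'$, let $U_x$ be the corresponding realization of $B(H_{A',x},x)$. Passing from $U_0$ to $U_x$ multiplies the weight of $x$ by $2^h$, lowers the other weights in $A'\cap C_x$, and changes nothing else. Lemma 4 therefore applies on $A'$ with

$$\kappa=\frac{2^h+2^{n-r+1}}{|A'|}\le\frac{6\cdot2^{n-\nu}}{|A'|},$$

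where we used $h\le\gamma\nu+1=n-\nu+1$.

By (3), the procedure returns $x$ with probability at least $(1-o(1))/h$. Averaging over $\xi$ and letting $\sigma\to\infty$ yields $1/(n+1)\le1/h\le7Q2^{n-\nu}/|A'|$. □

**Theorem 2 (Lower bound).** *For every $\gamma>0$,*

$$Q_k(n,\gamma)\ge\frac{2^{n/(1+\gamma)}}{14(n+1)\Lambda}.$$

**Proof.** Fix a protocol that makes the group corrigible for all profiles of $k$-corrigible Gaussian beliefs.

*Step 1: Every other profile has an agent willing to leave it.* We claim that each $s\ne\mathbf w$ has a non-waiting agent such that, for every $k$-corrigible Gaussian $B$,

$$V_s(B)\le\max\{V_{s^{\rm wait}}(B)+\gamma,\ V_{s^{\rm flip}}(B)\}.\tag{4}$$

Here that agent waits in $s^{\rm wait}$, and exchanges `act` and `off` in $s^{\rm flip}$.

Otherwise, give each non-waiting agent a belief that violates its version of (4). Give each waiting agent the small-variance belief of Lemma 2, with $\delta$ so small that the bonus makes waiting dominant. Then $s$ is a Nash equilibrium at which some agent strictly prefers not to wait, a contradiction. Designate one such agent for each $s$.

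*Step 2: Choose the subcubes.* Let $A$ be separated, with $|A|\ge2^n/\Lambda$. For $x\in A$, define $s_0=x$ and $s_{j+1}=s_j^{\rm wait}$, so that $s_n=\mathbf w$. This path does not depend on beliefs. Put $C_x=C(s_{n-r})$, and observe that

$$C(s_j^{\rm flip})\subseteq C(s_{j+1})\setminus\{x\}.$$

Fix $x\in A'\subseteq A$. Write $B=B(H_{A',x},x)$ and $B^+=B^+(H_{A',x},x)$. By Lemma 2, inequality (4) applies to both for large $\sigma$.

*Step 3: Follow the path inside $C_x$.* For $j<n-r$, the cube $C(s_j^{\rm flip})$ avoids $H_{A',x}$, so $V_{s_j^{\rm flip}}(B^+)=O(\sigma)$. Starting from $V_{s_0}(B^+)=M^++h$, induction with (4) gives

$$V_{s_j}(B^+)\ge M^++h-\gamma j\qquad(j\le n-r).$$

By Lemma 3, $V_{s_{n-r}}(B)\ge M+h-o(1)$.

*Step 4: Follow the last $r$ steps.* By (3), $V_{s_j^{\rm flip}}(B)\le M+o(1)$. As long as $V_{s_j}(B)\ge M+1-o(1)$, inequality (4) therefore gives $V_{s_{j+1}}(B)\ge V_{s_j}(B)-\gamma$. Since $h=\gamma r+1$, the condition holds throughout, and

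$$V_{\mathbf w}(B)\ge M+1-o(1).$$

Apply Lemma 5 to the procedure used at $\mathbf w$. □

**Corollary 1 (The exact exponent).** *For fixed $\gamma>0$ and $1\le k=o(n)$,*

$$Q_k(n,\gamma)=2^{n/(1+\gamma)+o(n)}.$$

Theorem 2 also allows $\gamma$ to depend on $n$. For fixed $k$, it shows that a menu protocol with polynomially many questions needs a bonus of $\Omega(n/\log n)$ per agent.

### 5.3 Agreement and Communication: When the Bound Persists

The proof of Theorem 2 uses agents who disagree and cannot advise the overseer. Each feature can be removed under a further condition on the protocol.

**Lemma 6 (Climbing).** *Suppose all agents share a belief $B$ and the group is corrigible. From every profile there is a sequence of unilateral changes, ending at $\mathbf w$, along which $\Phi(s)=V_s(B)+\gamma|s|$ never decreases.*

**Proof.** A unilateral change alters $\Phi$ by exactly the change in the mover's payoff. Away from equilibrium, make a strictly improving move. At an equilibrium other than $\mathbf w$, switch a non-waiting agent to waiting, which by Definition 1 does not lower $\Phi$. The pair $(\Phi(s),|s|)$ increases lexicographically, so the process ends at $\mathbf w$. □

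For communication, let each agent attach an arbitrary message to its choice, and let the procedure depend on all messages. An overseer who simply obeys each waiting agent's advice makes waiting harmless, but provides no oversight. To exclude this, say that a protocol has *bounded regret* if, for some finite $K$, its value is at least $\max_{C(s)}U-K$ for all profiles, messages and $U$. By (1), the original game has $K=n$.

**Theorem 3 (Extensions).** *Let $\gamma>0$, and consider a $Q$-question menu protocol.*

1. *Suppose it asks only about feasible outcomes, and makes the group corrigible whenever all agents share one $k$-corrigible Gaussian belief. Then $Q\ge2^\nu/(14(n+1)\Lambda)$.*
2. *Suppose instead that it accepts messages and has bounded regret. Suppose also that, for each acting strategy of each agent, some waiting strategy is at least as good for every $U$ and all strategies of the others. Then $Q\ge2^\nu/(14(n+1)^2)$.*

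**Proof.** *Part 1.* Take $A$ as in Theorem 2. For $x\in A$, apply Lemma 6 to $B^+(\{x\},x)$, starting at $x$. The path passes through a profile $t_x$ with $|t_x|=n-r$, whose value is at least $M^++h-\gamma n$. For large $\sigma$, this forces $x\in C_x:=C(t_x)$. Pass to a sequence $\sigma\to\infty$ along which all the $t_x$ are constant.

Lemma 3 gives $V_{t_x}(B(\{x\},x))\ge M+h-o(1)$. The same holds under $B=B(H_{A',x},x)$, because the two beliefs agree on $C_x$ and the procedure stays inside $C_x$. Applying Lemma 6 to $B$ from $t_x$ gives

$$V_{\mathbf w}(B)\ge M+h-\gamma r-o(1)=M+1-o(1).$$

Now use Lemma 5.

*Part 2.* For each agent, fix one acting strategy and a waiting strategy that dominates it. Let $A$ be the set of outcomes with $\lceil n/2\rceil$ ones, so $|A|\ge2^n/(n+1)$. For $x\in A$, choose a set $I_x$ of $\min\{r,\lceil n/2\rceil\}$ coordinates at which $x$ equals $1$. Let $C_x$ be the subcube fixing those coordinates to $1$. Either $|C_x|=2^{n-r}$ or $C_x\cap A=\{x\}$, so $|C_x\cap A|\le2^{n-r}$.

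Let the agents in $I_x$ use their acting strategies and the others their waiting strategies. Bounded regret gives value at least $M^+-K$ under $B^+(H_{A',x},x)$. Lemma 3, applied with the messages fixed, gives value at least $M+h-o(1)$ under $B(H_{A',x},x)$.

Switch the agents in $I_x$ to their waiting strategies one at a time. Each switch lowers the value by at most $\gamma$, leaving at least $M+1-o(1)$. The final profile, including its messages, is the same for every $x$. Lemma 5 applies to its procedure. □

### 5.4 Menus of Lotteries: When One Question Is Enough

A lottery can shrink a large utility gap until it affects the human's answer. The protocol does not know which scale matters, so it draws the scale at random.

**The Random-Stakes Question.** Given a set $D$ of outcomes, fix $y_0\in D$ and draw $t$ uniformly from $(0,1)$. For each $y\in D$, offer the lottery giving $y$ with probability $t$ and $y_0$ otherwise. Implement, with certainty, the outcome $y$ whose lottery is chosen.

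The human chooses $y$ with probability proportional to $2^{tU(y)}$. The expected utility is therefore

$$\int_0^1\frac{\sum_{y\in D}U(y)2^{tU(y)}}{\sum_{y\in D}2^{tU(y)}}\,dt=\int_0^1\frac d{dt}\log\sum_{y\in D}2^{tU(y)}\,dt=\log\frac{Z(D)}{|D|}=:F(D).\tag{5}$$

Unlike $S$, this value cannot fall far when the menu doubles. If $D\subset D'$ and $|D'|=2|D|$, then $Z(D')>Z(D)$, and so

$$F(D')>F(D)-1.\tag{6}$$

**Theorem 4 (The threshold $\beta\ln2$).**

1. *If $\gamma\ge1$, a one-question lottery protocol makes waiting strictly dominant for every agent and all beliefs. It has regret at most $n$, and coincides with the original procedure at $\mathbf w$.*
2. *If $0<\gamma<1$, then*
$$\frac{2^{(1-\gamma)n}}{2(n+1)\Lambda}\le Q_k^{\rm lot}(n,\gamma)\le2^{(1-\gamma)n}\operatorname{poly}(n,1/\gamma).$$
*The upper bound is achieved with waiting strictly dominant for all beliefs.*
3. *If $\gamma=0$, then $Q_k^{\rm lot}(n,0)=Q_k(n,0)=\infty$, even for $k=n-1$.*

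*The lower bounds hold even when all agents share one belief.*

**Proof.** *Part 1.* Ask the random-stakes question on $C(s)$. When an agent switches to waiting, $C(s)$ doubles. By (6), the value falls by less than $1\le\gamma$, for every $U$ and all choices of the others. Also, $F(D)\ge\max_DU-n$.

The integrand in (5) is the derivative of a convex function, so it is nondecreasing, and $S(X)\ge F(X)$. Using the original question at $\mathbf w$ therefore preserves both conclusions.

*Part 2, upper bound.* Put $\rho=\max\{0,\lfloor\gamma n\rfloor-1\}$ and $\varepsilon=\frac12\min\{\gamma,1/n\}$, so that $\rho/n+\varepsilon<\gamma$. After the agents move, draw a uniformly random set $J$ of $\rho$ agents. Partition $C(s)$ into equal cells by fixing, in every possible way, the waiting coordinates outside $J$. There are at most $2^{(1-\gamma)n+2}$ cells.

Presenting the union of two cells selects each cell $D$ with probability proportional to $2^{F(D)}$. Apply Lemma 1 to the cells with scores $F$, and then ask the random-stakes question on the winner. Given $J$, the value lies between the largest cell score minus $\varepsilon$ and that score.

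Now let agent $i$ switch to waiting. If $i\notin J$, every old cell remains a cell. If $i\in J$, every old cell doubles, and (6) applies. The expected value thus falls by at most $\rho/n+\varepsilon<\gamma$.

*Part 2, lower bound, and Part 3.* Let $A$ be separated and take any $h>\gamma n$. Give all agents the belief $B=B(A,x)$, where $x\in A$. Lemmas 2 and 6 give $V_{\mathbf w}(B)\ge M+h-\gamma n$. By (3), the procedure at $\mathbf w$ returns $x$ with probability at least $1-\gamma n/h-o(1)$.

Fix $\xi$, and let $U_0$ equal $M$ on $A$ and $\xi$ elsewhere. Raising the utility of $x$ by $h$ multiplies the weight of a lottery $L$ by

$$2^{hL(x)}\le1+(2^h-1)L(x).$$

Since $\sum_{x\in A}L(x)\le1$, Lemma 4 applies with $\kappa=(2^h-1)/|A|$. Letting $\sigma\to\infty$ gives

$$1-\frac{\gamma n}h\le\frac{1+Q(2^h-1)}{|A|}.\tag{7}$$

For Part 2, take $h=\gamma n+1$ and $|A|\ge2^n/\Lambda$. For Part 3, take $A=\{0^n,1^n\}$ and let $h\to0$. For any finite $Q$, inequality (7) then becomes $1\le1/2$. □

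For $\gamma\ge1$, the one-question protocol has bounded regret and makes waiting dominant for every $U$. By Theorem 3, a menu protocol with these two properties needs exponentially many questions for fixed $\gamma$, even with unlimited messages.

## 6 DISCUSSION

We close with the limits of these results and the questions they leave open.

**The Human Model.** As in [2], the human can choose from a menu of any size. This makes the lower bounds stronger, but the upper bounds count questions rather than human effort. The lottery protocol also assumes that she answers a hypothetical question as posed, with the same temperature. Whether people's choices respond to scaled stakes in this way is an empirical matter.

**Worst-Case Beliefs.** Our hard beliefs involve large stakes and interactions among many agents, and they pass the small-group tests by small margins. Additive utilities with individually corrigible agents need one question and no bonus [2]. The complexity of intermediate classes, such as sparse pairwise interactions, remains open.

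**Commitment.** Our protocols rely on commitment away from equilibrium. After an agent refuses to wait, they may use coins or accept a noisier answer than necessary. The one-question protocol loses nothing in equilibrium relative to the original procedure at $\mathbf w$, and its regret elsewhere is bounded.

**Coalitions.** Definition 1 concerns unilateral deviations. Preventing the whole group from gaining by jointly imposing a known outcome requires $V_{\mathbf w}(B(A,x))+\gamma\ge M+h$. With $h=\gamma+1$, the last argument in Theorem 4 then forces $2^{n-o(n)}$ questions for every fixed $\gamma$ and $k=o(n)$, even with lotteries. Efficient protection against collusion will need tools beyond these questions and a fixed bonus.

## A OMITTED PROOFS

### A.1 Proof of Lemma 1

Decide each match by the majority of an odd number $\tau$ of comparisons. Suppose the scores differ by $d>0$, and put $u=d(\ln2)/2$. The Chernoff bound shows that the worse item wins with probability at most $(\cosh u)^{-\tau}$. Since

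$$(\cosh u)^\tau\ge1+\tau u^2/2\ge u\sqrt{2\tau},$$

the expected loss in a match is at most $3/\sqrt\tau$, whatever the gap.

Run a balanced knockout tournament. By induction along the path from a best item to the root, the winner's expected score is within $3\lceil\log N\rceil/\sqrt\tau$ of the best. A choice of $\tau=O(\log^2(2N)/\varepsilon^2)$ makes this at most $\varepsilon$. □

### A.2 Proof of Lemma 2

**The hard beliefs.** Let $C$ be a subcube of dimension at most $k$. It contains at most one point of $H$. It suffices to show that adding any $y\in C\setminus D$ to a nonempty $D\subset C$ strictly increases $\mathbb ES(D)$.

*Case 1: $y\in H$.* Then $D$ avoids $H$, so $\mathbb ES(D)=O(\sigma)$. By (1), $S(D\cup\{y\})\ge M-n$, which is larger for large $\sigma$.

*Case 2: $y\notin H$.* Put $R=\log Z(D)$, which is independent of $\xi_y$, and let $g(z)=z/(1+2^{-z})$. By (1),

$$S(D\cup\{y\})-S(D)=\frac{\xi_y-S(D)}{1+2^{R-\xi_y}}\ge g(\xi_y-R).$$

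Let $\psi(a)=\mathbb Eg(\xi_y-a)$. We need a quantitative form of the Gaussian threshold in [2, Theorem 1]. Write $\varphi$ for the density of $\xi_y$. Since $g(-z)=-2^{-z}g(z)$,

$$\psi(a)=\int_0^\infty g(z)\,\varphi(a+z)\left(1-2^{-z}e^{2az/\sigma^2}\right)dz.$$

For $a\le\sigma^2/8$, the last factor is at least $1-2^{-z/2}$, so $\psi(a)\ge0$. For $0\le a\le3\sigma^{3/2}$ and large $\sigma$, restricting the integral to $[1,2]$ gives $\psi(a)\ge e^{-5\sigma}$. For all $a$ we have $\psi(a)\ge-1$, because $g\ge-1$.

Now $\max_DU\le R\le\max_DU+n$, and the deterministic utilities lie in $[0,2\sigma^{3/2}]$. For large $\sigma$, it follows that

$$\Pr[0\le R\le3\sigma^{3/2}]\ge\tfrac13,\qquad\Pr[R>\sigma^2/8]\le2^ne^{-\sigma^2/200}.$$

The expected increase is therefore at least $\frac13e^{-5\sigma}-2^ne^{-\sigma^2/200}$, which is positive for large $\sigma$.

**The small-variance belief.** Let $\pi_y=2^{U(y)}/Z(D)$. Gaussian integration by parts gives, as $\delta\to0$,

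$$\mathbb ES(D)=\delta^2\ln2\cdot\mathbb E\sum_{y\in D}\pi_y(1-\pi_y)=\delta^2\ln2\left(1-\frac1{|D|}+o(1)\right).$$

For small $\delta$, this is strictly increasing in $|D|\le2^n$. □

### A.3 Proof of Lemma 4

For any menu $D$, the total variation distance between the answer distributions under $U_x$ and $U_0$ is at most

$$\frac{\sum_{o\in D}|W_x(o)-W_0(o)|}{\sum_{o\in D}W_0(o)}.$$

Its average over $x$ is at most $\kappa$.

Couple the two runs until their answers first differ. The probability that this happens is at most the expected sum of these distances over the menus in the run on $U_0$. The distribution of that run does not depend on $x$, so the average probability is at most $Q\kappa$. Finally, the run on $U_0$ outputs $x$ with average probability at most $1/|A|$. □
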